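# The Price of Factorization in Boosting Is Logarithmic, Not Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorized AdaBoost.MH adds one base classifier $\alpha\mathbf v\varphi(x)$ per round, where $\varphi$ is a binary weak classifier and $\mathbf v\in\{\pm1\}^K$ is a vote vector. Its guarantee on the number of rounds exceeds that of AdaBoost.MH by a factor $\mathfrak W^{-2}$, where $\mathfrak W$ is the minimax induced weight mass. For one-hot labels, Zou and Xu recently showed that $\mathfrak W=C_K\downarrow1/3$, so this factor tends to $9$. We ask how much of it is forced by the factorized form itself. As the sample size $n$ grows, we prove that the optimal factor for one-hot labels is exactly $(1+1/C_K)/2<2$, for ensembles with an intercept. For every set of label vectors, the optimal factor is $\Theta(\log(2/\mathfrak W))$, while Factorized AdaBoost.MH can be forced to pay $\Theta(\mathfrak W^{-2})$. For unrestricted multi-label data, edge $\delta$ and $n\ge\mathrm{poly}(K/\delta)$, the optimal number of rounds is $\Theta((K+\log K\log n)/\delta^2)$.

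## 1 Introduction

Boosting turns a learner that is slightly better than chance into a classifier that fits the whole sample. Its cost is measured in calls to that learner. AdaBoost.MH (Schapire & Singer, 1999) encodes each label as a vector in $\{\pm1\}^K$. With a learner of edge $\delta$, it fits $n$ examples in about $2\log(nK)/\delta^2$ rounds of $K$ calls each.

Kégl (2013) proposed the base classifiers
$$\mathbf h(x)=\alpha\mathbf v\varphi(x),$$
which need only one call per round. Once $\mathbf v$ is chosen, the weight matrix $\mathbf W$ and the label matrix $\mathbf Y$ induce a binary problem of total weight $\|(\mathbf W\odot\mathbf Y)\mathbf v\|_1$. Kégl (2014) asked whether this weight can always be kept away from zero. Zou et al. (2024) proved that its minimax value $\mathfrak W$ is at least $1/\sqrt{2K}$. Zou & Xu (2026) computed it for one-hot labels. For $n\ge K$ it equals
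$$C_K=\frac{K}{3K-4}\quad(K\text{ even}),\qquad C_K=\frac{K+1}{3K-1}\quad(K\text{ odd}).$$
They deduced that about $18\log(nK)/\delta^2$ rounds suffice, nine times the bound for AdaBoost.MH.

Their value is exact, so no better estimate of $\mathfrak W$ can reduce the factor nine. However, $\mathfrak W$ describes a single round at the worst weight matrix. This leaves a question about whole runs.

> How many rounds does the best booster with factorized base classifiers need, and how does that number depend on $\mathfrak W$?

We show that $\mathfrak W$ does govern the answer, but only through its **logarithm**. For every set of label vectors, the optimal slowdown relative to AdaBoost.MH is $\Theta(\log(2/\mathfrak W))$ as $n\to\infty$. For one-hot labels we find it **exactly**:
$$\frac12\Big(1+\frac1{C_K}\Big)=2-\frac1{\lceil K/2\rceil}.$$

Our proofs view each example as a sender on a noisy channel with feedback, whose receiver can only add up vote vectors. The general upper bound runs $O(\log(2/\mathfrak W))$ phases with shrinking coefficients, each correcting the error left by the previous one. The lower bound shows that this many scales are necessary. For one-hot labels, a simple change to the weight update of AdaBoost.MH is optimal.

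Section 2 defines the model, Section 3 states the results, Section 4 sketches the proofs, and Section 5 concludes. Appendix A discusses related works. Appendices B, C and D contain the full proofs.

## 2 Problem Setup

**Notations.** We write $[m]=\{1,\dots,m\}$, use natural logarithms, and set $\operatorname{sign}(0)=+1$. The entrywise product is $\odot$. The unit balls of $\ell_2$ and $\ell_\infty$ in $\mathbb R^K$ are $B_2$ and $B_\infty$. Constants in $O,\Omega,\Theta$ are absolute unless they carry subscripts. For $\delta\in(0,1)$, let
$$\Lambda=-\tfrac12\log(1-\delta^2),\qquad a=\tfrac12\log\tfrac{1+\delta}{1-\delta}.$$

Let $K\ge2$. A *label set* is a set $\mathcal S\subseteq\{\pm1\}^K$ with at least two elements. Multi-class classification corresponds to the set $\mathcal O_K$ of signed one-hot vectors. A sample consists of distinct points $x_1,\dots,x_n$ with labels $\mathbf y_i\in\mathcal S$, which form the rows of $\mathbf Y$. We use the weak learning condition of Zou et al. (2024) and Zou & Xu (2026).

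**Assumption 2.1 (empirical $\delta$-weak learning).** Given any pseudo-labels $y_i'\in\{\pm1\}$ and weights $w_i'\ge0$, the learner returns a $\{\pm1\}$-valued classifier $\varphi$ with
$$\sum_iw_i'y_i'\varphi(x_i)\ge\delta\sum_iw_i'.$$
We call any such answer *legal*.

A *$T$-round factorized booster* is a deterministic procedure that makes $T$ adaptive calls, receives $\varphi_1,\dots,\varphi_T$, and outputs
$$\mathbf f(x)=\mathbf b+\sum_{t=1}^T\alpha_t\mathbf v_t\varphi_t(x),\qquad\alpha_t\ge0,\quad\mathbf v_t\in\{\pm1\}^K,\quad\mathbf b\in\mathbb R^K.\tag{2.1}$$
All parameters may be chosen after the last call. The booster *succeeds* if $\operatorname{sign}\mathbf f(x_i)=\mathbf y_i$ for all $i$. Let $T^*(n,\mathcal S,\delta)$ be the least $T$ for which some booster succeeds on every sample against all legal answers.

For a weight matrix $\mathbf W\ge0$ of total mass one, let $w_\Sigma'=\|(\mathbf W\odot\mathbf Y)\mathbf v\|_1$. The minimax weight mass of $\mathcal S$ is
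$$\mathfrak W=\mathfrak W(\mathcal S)=\min_{\mathbf W}\max_{\mathbf v\in\{\pm1\}^K}\sum_{\mathbf y\in\mathcal S}\Big|\sum_jW_{\mathbf yj}y_jv_j\Big|,\tag{2.2}$$
where $\mathbf W$ ranges over distributions on $\mathcal S\times[K]$.

**Proposition 2.2 (Properties of $\mathfrak W$).**

1. There is a random pair $(\mathbf u,\mathbf v)\in\{\pm1\}^{\mathcal S}\times\{\pm1\}^K$ with $y_j\mathbb E[u_{\mathbf y}v_j]\ge\mathfrak W$ for all $\mathbf y,j$.
2. For every sample and weight matrix, some $\mathbf v$ has $w'_\Sigma\ge\mathfrak W$.
3. Always $\mathfrak W\ge1/\sqrt{2K}$. Moreover, $\mathfrak W(\{\pm1\}^K)\le1/\sqrt K$ and $\mathfrak W(\mathcal O_K)=C_K$.

By *Factorized AdaBoost.MH* we mean the version analyzed by Zou & Xu (2026). It starts from $\mathbf f=0$ and uses weights $W_{ij}\propto e^{-Y_{ij}f_j(x_i)}$. In each round it picks a vote vector with $w'_\Sigma\ge\mathfrak W$, for instance a maximizer. It calls the learner on the signs and absolute values of $(\mathbf W\odot\mathbf Y)\mathbf v$. It then adds $\alpha\mathbf v\varphi$ to $\mathbf f$, where $\tanh\alpha=\gamma:=\sum_{ij}W_{ij}Y_{ij}v_j\varphi(x_i)$.

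Each round multiplies the exponential loss by $\sqrt{1-\gamma^2}$, and $\gamma\ge\delta\mathfrak W$. The algorithm therefore succeeds once
$$T>\frac{2\log(nK)}{\delta^2\mathfrak W^2}.\tag{2.3}$$
Unfactorized AdaBoost.MH has $\gamma\ge\delta$ and succeeds once $T>\log(nK)/\Lambda$. We call the ratio of $T^*$ to $(\log n)/\Lambda$, for large $n$, the *price of factorization*.

## 3 Main Theorems

We begin with the multi-class setting.

**Theorem 3.1 (Exact Price for One-hot Labels).** For all $K\ge2$ and $\delta\in(0,1)$, as $n\to\infty$,
$$T^*(n,\mathcal O_K,\delta)=\frac12\Big(1+\frac1{C_K}\Big)\frac{\log n}{\Lambda}+O_{K,\delta}\big(\sqrt{\log n}\big).$$

One-hot labels only give values $\mathfrak W>1/3$. The next theorem covers the whole range.

**Theorem 3.2 (Upper and Lower Bounds for Every Label Set).** There is an absolute constant $A_0$ such that the following holds for all $\mathcal S$ and all $\delta\le1/2$. For every $n\ge2$,
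$$T^*(n,\mathcal S,\delta)=O\left(\frac{\mathfrak W^{-2}\log(2+K\mathfrak W^2)+\log(2/\mathfrak W)\log n}{\delta^2}\right),$$
and this is achieved with $\mathbf b=0$. For every $n\ge(K/\delta)^{A_0}$,
$$T^*(n,\mathcal S,\delta)=\Omega\left(\frac{\log(2/\mathfrak W)\log n}{\delta^2}\right).$$

When all label vectors are allowed, both terms of the upper bound are needed.

**Theorem 3.3 (Unrestricted Multi-label Data).** For $\delta\le1/2$ and $n\ge(K/\delta)^{A_0}$,
$$T^*(n,\{\pm1\}^K,\delta)=\Theta\left(\frac{K+\log K\log n}{\delta^2}\right).$$

Finally, the quadratic dependence in (2.3) is a property of the algorithm, and a better analysis cannot remove it.

**Theorem 3.4 (Lower Bound for Factorized AdaBoost.MH).** Let $M=|\mathcal S|$, $\delta\le1/6$ and $n\ge4M/\delta$. There are a sample and legal answers for which Factorized AdaBoost.MH has a training mistake after $T$ rounds, for every
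$$T\le\frac1{72\,\delta^2\mathfrak W^2}\log\frac{n\mathfrak W}{64(MK)^4}.$$

**Remark 3.5.** The intercept used for Theorem 3.1 is a multiple of $-\mathbf 1$. It is one factorized classifier with constant $\varphi$, and it costs no call. Without an intercept, the same method gives a price of at most $1/C_K<3$ (Appendix C.1).

We now compare these results with earlier bounds. For one-hot labels the comparison is as follows.

| $K$ | 2 | 3, 4 | 5, 6 | 9, 10 | $\to\infty$ |
|---|---|---|---|---|---|
| Factor $C_K^{-2}$ from Zou & Xu (2026) | 1 | 4 | 49/9 | 169/25 | 9 |
| Optimal price | 1 | 3/2 | 5/3 | 9/5 | 2 |

For general label sets, the upper bound of Theorem 3.2 is never worse than (2.3) by more than a constant factor. Its coefficient of $\log n$ is exponentially smaller. For unrestricted multi-label data, the argument of Zou et al. (2024) gives $O(K\log(nK)/\delta^2)$ rounds. Theorem 3.3 replaces $K\log(nK)$ by $K+\log K\log n$.

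## 4 Proof Sketch

The first step reduces the game on $n$ examples to a problem about one example. A *decoder* is a map $D=\operatorname{sign}\mathbf F$ on $\{\pm1\}^T$, where $\mathbf F(\mathbf z)=\mathbf b+\sum_t\alpha_t\mathbf v_tz_t$ has parameters as in (2.1). A *$\delta$-source* is a law $\mu$ on $\{\pm1\}^T$ with $|\mathbb E_\mu[z_t\mid z_1,\dots,z_{t-1}]|\le\delta$ for every history. These are the output laws of a binary symmetric channel with crossover probability $(1-\delta)/2$ whose sender sees the past outputs. Define
$$e_D(\mathbf y)=\min_{\delta\text{-sources }\mu}\mu\big(D(\mathbf z)\ne\mathbf y\big),\qquad\varepsilon_T=\max_\pi\min_D\sum_{\mathbf y\in\mathcal S}\pi_{\mathbf y}e_D(\mathbf y),$$
where $\pi$ ranges over distributions on $\mathcal S$.

**Lemma 4.1 (Boosting and Feedback Coding).**

1. If $n\varepsilon_T<1$, then $T^*\le T$.
2. If $n\varepsilon_T>K(T+1)^2+T\log\frac{16}{1-\delta^2}$, then $T^*>T$.

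For the upper bound in Theorem 3.2, the source steers $\mathbf F$ toward $\mathbb E[u_{\mathbf y}\mathbf v]$, which has margin $\mathfrak W$. The error after one phase lies in a small ellipsoid determined by the votes just used. Grothendieck's inequality supplies new votes that can cancel any point of this ellipsoid at a quarter of the scale. The new votes do not depend on the error, so all examples can share them. After $O(\log(2/\mathfrak W))$ phases the error is below the margin.

The lower bound rests on the following lemma.

**Lemma 4.2 (Many Scales Are Necessary).** Let $\delta\le1/2$, and let $L\ge1$ be an integer with $7^L\mathfrak W\le1/3$. Then for all $T\ge1$,
$$\varepsilon_T=\Omega\big(\delta\,\mathfrak W^2e^{-6\delta^2T/L}\big).$$

To prove it, we cut the rounds into $L$ blocks. Some block outweighs all later blocks, and also carries about a $7^{-L}$ fraction or more of the weight of the earlier ones. By (2.2), the earlier blocks cannot build a uniform margin above $\mathfrak W$ times their weight. Bad noise in this one block therefore overturns the margin, and the later blocks are too light to repair it.

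For Theorem 3.1, we keep the induced binary problem of Factorized AdaBoost.MH, but update the row masses and the weights inside each row by separate rules. The row masses move at the speed of binary AdaBoost, and the weights inside a row move slowly. Progress then becomes linear in the induced mass instead of quadratic. The matching lower bound holds because some two classes receive opposite votes in only about half of the rounds.

## 5 Conclusion

The minimax weight mass determines the cost of factorized boosting for every label set. The optimal price is $\Theta(\log(2/\mathfrak W))$, and for one-hot labels it is exactly $(1+1/C_K)/2$.

These results concern training error under Assumption 2.1, and the lower bounds use that votes are $\{\pm1\}$-valued. The booster for Theorem 3.1 is explicit, but we do not claim that the booster for Theorem 3.2 is computationally efficient. Theorem 3.4 is tight only up to a constant, so it does not decide whether Factorized AdaBoost.MH attains the factor $9$ on one-hot labels.

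## Appendix A: Related Works

**Optimal boosting.** Freund (1995) found the optimal number of rounds for binary majority votes, using a randomly erring learner for the lower bound. Schapire (2001) developed the potential method into drifting games. Mukherjee & Schapire (2013) applied it to weak classifiers that predict a class. Lemma 4.1 adapts these ideas to a booster that also chooses the pseudo-labels. Qian & Ge (2026) boost vector-valued predictors through geometric medians, which fall outside (2.1).

**Output codes.** Schapire (1997), Guruswami & Sahai (1999) and Allwein et al. (2000) combine boosting with output codes. Kumoi et al. (2026) study error exponents of output codes with noisy classifiers. In that line of work one selects the best-scoring class. Here every coordinate must have the correct sign, and this requirement is what brings in $\mathfrak W$. The pair counting in Appendix B.1 is the argument of Plotkin (1960).

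**Borrowed techniques.** Our $\delta$-sources are those of Santha & Vazirani (1986). Sending the receiver's current error at shrinking scales is the idea of Schalkwijk & Kailath (1966). Up to a constant factor, $\mathfrak W$ is the discrepancy of the label matrix, which Linial & Shraibman (2009) related to margins through Grothendieck's inequality. Algorithm 1 combines Hedge (Freund & Schapire, 1997) with an update of the kind used for sleeping experts (Freund et al., 1997; Blum & Mansour, 2007).

**Convergence of Factorized AdaBoost.MH.** The closest works are Kégl (2014), Zou et al. (2024) and Zou & Xu (2026). They study the one-round quantity $\mathfrak W$ and the resulting upper bounds for one algorithm. Our inequality (C.2) is the row-wise form of the balanced-vector estimate of Zou & Xu. We know of no earlier determination of the optimal number of rounds for factorized boosters.

## Appendix B: Proof of the Lower Bounds

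We use two elementary facts.

**Lemma B.1.** Let $X$ be a linear combination of independent signs whose means lie in $[-r,r]$, where $r<1$. Then $\mathbb P(X\ge\mathbb EX)\ge(1-r^2)/16$.

*Proof.* Let $U=X-\mathbb EX$, and assume $U$ is not identically zero. A centered sign of mean $m$ has kurtosis $4/(1-m^2)-3$. Expanding the fourth power gives $\mathbb EU^4\le\frac4{1-r^2}(\mathbb EU^2)^2$. Hölder's inequality gives $(\mathbb EU^2)^3\le(\mathbb E|U|)^2\,\mathbb EU^4$. Cauchy–Schwarz gives $(\mathbb E|U|)^2=4(\mathbb EU_+)^2\le4\,\mathbb EU^2\,\mathbb P(U\ge0)$. Combining the three proves the claim. ∎

**Lemma B.2.** Let $\mu,\nu$ be laws of sign sequences with conditional means $m_t$ and $m_t'$ respectively. Suppose $(m_t-m_t')^2/(1-m_t^2)\le\chi_t$ for every history, where the $\chi_t$ are constants. Then every event $A$ satisfies $\nu(A)^2\le\mu(A)\prod_t(1+\chi_t)$.

*Proof.* By Cauchy–Schwarz, $\nu(A)^2\le\mu(A)\sum_{\mathbf z}\nu(\mathbf z)^2/\mu(\mathbf z)$. Sum out the coordinates from last to first, using
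$$\sum_\pm\frac{(1\pm m')^2}{2(1\pm m)}=1+\frac{(m-m')^2}{1-m^2}.\qquad∎$$

### B.1 Proof of the Lower Bound in Theorem 3.1

Let
$$p=\frac{\lfloor K/2\rfloor\lceil K/2\rceil}{\binom K2},\qquad\text{so that}\qquad\frac1p=\frac12\Big(1+\frac1{C_K}\Big).\tag{B.1}$$
Fix a decoder. Each vote vector gives opposite signs to at most a fraction $p$ of the pairs of classes. Hence there are classes $c\ne j$ for which $J=\{t:v_{tc}\ne v_{tj}\}$ has size $d\le pT$. With $\zeta_t=v_{tc}z_t$,
$$F_c-F_j=b_c-b_j+2\sum_{t\in J}\alpha_t\zeta_t.$$
This difference is nondecreasing in each $\zeta_t$. It must be positive to decode class $c$ and negative to decode class $j$.

Let $P_\pm$ be the law of independent signs on $J$ with mean $\pm\delta$. Generate any $\delta$-source from independent uniform variables, setting $\zeta_t=+1$ when the $t$-th variable is below the conditional probability of this event. This couples $(\zeta_t)_{t\in J}$ coordinatewise between a sample of $P_-$ and a sample of $P_+$. So the errors for classes $c$ and $j$ sum to at least
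$$P_+(F_c\le F_j)+P_-(F_c\ge F_j)\ge\sum_\zeta\min\{P_+(\zeta),P_-(\zeta)\}\ge\frac{1-\delta}{d+1}(1-\delta^2)^{d/2}.$$
The last step keeps only the sequences with $\lfloor d/2\rfloor$ plus signs, of which there are at least $2^d/(d+1)$.

Taking $\pi$ uniform gives $\varepsilon_T\ge\frac{1-\delta}{K(T+1)}e^{-p\Lambda T}$. For $T=\lfloor(\log n-4\log\log n)/(p\Lambda)\rfloor$ we get $n\varepsilon_T=\Omega_{K,\delta}(\log^3n)$. The threshold in Lemma 4.1(2) is $O_{K,\delta}(\log^2n)$. Thus $T^*>T$ for large $n$. ∎

### B.2 Proof of Lemma 4.2

Let $\mathbf W$ attain (2.2), and put $\pi_{\mathbf y}=\sum_jW_{\mathbf yj}$. Fix a decoder $D$ and sources $\mu_{\mathbf y}$ attaining $e_D(\mathbf y)$. We may assume that every $\alpha_t>0$. Indeed, we can raise $\mathbf b$ slightly so that no score vanishes and then perturb the $\alpha_t$, without changing $D$.

Split $[T]$ into consecutive, possibly empty, blocks $I_1,\dots,I_L$ of length at most $\lceil T/L\rceil$. Let $s=\delta^2T/L+1/4$, so that $s\ge\delta^2|I_l|$ for each $l$. Define
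$$G_l=\max\Big\{\sum_{t\in I_l}\alpha_t\xi_t:\ 0\le\xi_t\le\tfrac12,\ \sum_{t\in I_l}\xi_t^2\le s\Big\}.$$
Taking $\xi_t=\delta$, and then $\xi$ proportional to $\alpha$ with Euclidean norm $1/2$, gives
$$\delta\sum_{t\in I_l}\alpha_t\le G_l,\qquad\Big(\sum_{t\in I_l}\alpha_t^2\Big)^{1/2}\le2G_l.\tag{B.2}$$
Choose $k$ maximizing $7^kG_k$. Put $G=G_k>0$ and $H=7^LG/6$. Summing geometric series,
$$\sum_{l>k}G_l\le G/6,\qquad\sum_{l<k}G_l\le H.\tag{B.3}$$

Let $I_<=I_1\cup\dots\cup I_{k-1}$ and $\mathbf P=\mathbf b+\sum_{t\in I_<}\alpha_t\mathbf v_tz_t$. Call the prefix $(z_t)_{t\in I_<}$ *weak for $\mathbf y$* if $y_jP_j<G/2$ for some $j$. Let $\beta_{\mathbf y}$ be the probability of this event under $\mu_{\mathbf y}$.

**Step 1: weak prefixes lead to errors.** Condition on a weak prefix, and fix $j$ with $y_jP_j<G/2$. Let $A$ be the event that block $k$ contributes at most $-G$ to $y_jF_j$.

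Let $\xi$ attain $G_k$. Let $\nu$ be the product law on block $k$ under which $y_jv_{tj}z_t$ has mean $-\xi_t$. Lemma B.1 gives $\nu(A)\ge3/64$. Also
$$\sum_{t\in I_k}\frac{(\xi_t+\delta)^2}{1-\delta^2}\le\frac43\cdot4s\le6s.$$
By Lemma B.2, the conditional probability of $A$ under $\mu_{\mathbf y}$ is at least $(3/64)^2e^{-6s}$.

Now condition on the history through block $k$. By (B.2) and (B.3), the later blocks contribute to $y_jF_j$ a predictable part of at most $G/6$, plus a martingale of variance at most $(G/3)^2$. By Cantelli's inequality, their total is at most $G/2$ with probability at least $1/2$. When both events occur, $y_jF_j<G/2-G+G/2=0$. Hence
$$e_D(\mathbf y)\ge\tfrac12(3/64)^2e^{-6s}\beta_{\mathbf y}.\tag{B.4}$$

**Step 2: weak prefixes are not too rare.** Let $\mathbf g_{\mathbf y}=\sum_{t\in I_<}\alpha_t\mathbf v_t\,\mathbb E_{\mu_{\mathbf y}}z_t$. We have $|\mathbb E_{\mu_{\mathbf y}}z_t|\le\delta$ and $\delta\sum_{t\in I_<}\alpha_t\le H$. By the choice of $\mathbf W$,
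$$\|\mathbf g_{\mathbf y}\|_\infty\le H,\qquad\sum_{\mathbf y,j}W_{\mathbf yj}y_jg_{\mathbf yj}\le\mathfrak WH.$$

Call $\mathbf y$ *good* if $\beta_{\mathbf y}\le\delta7^{-L}/2$. Each $P_j$ ranges over an interval of length at most $2H/\delta$. So for good $\mathbf y$ and every $j$,
$$y_j(b_j+g_{\mathbf yj})=\mathbb E_{\mu_{\mathbf y}}[y_jP_j]\ge\frac G2-\frac{2H}\delta\beta_{\mathbf y}\ge\frac G3.$$

Clip each $b_j$ to $[-2H,2H]$, obtaining $\tilde b_j$. The bound $G/3$ survives: if $|b_j|>2H$, then $\tilde b_j+g_{\mathbf yj}$ keeps its sign and has magnitude at least $H\ge G/3$. Since $\tilde{\mathbf b}/(2H)$ is a convex combination of vote vectors, $\sum_{\mathbf y,j}W_{\mathbf yj}y_j\tilde b_j\le2H\mathfrak W$.

Let $\omega$ be the $\pi$-mass of the labels that are not good. Then
$$(1-\omega)\frac G3-3H\omega\le\sum_{\mathbf y,j}W_{\mathbf yj}y_j(\tilde b_j+g_{\mathbf yj})\le3H\mathfrak W\le\frac G6.$$
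Thus $1/6\le\omega(1/3+7^L/2)\le7^L\omega$. It follows that
$$\sum_{\mathbf y}\pi_{\mathbf y}\beta_{\mathbf y}\ge\frac{7^{-L}}6\cdot\frac{\delta7^{-L}}2\ge\frac34\delta\mathfrak W^2.$$
Averaging (B.4) over $\pi$ completes the proof. ∎

### B.3 Proof of the Lower Bound in Theorem 3.2

Let $L=\max\{1,\lfloor\log_7(1/(3\mathfrak W))\rfloor\}$, so $L=\Theta(\log(2/\mathfrak W))$. We claim that
$$\varepsilon_T=\Omega\big(\delta K^{-1}e^{-6\delta^2T/L}\big).$$

If $\mathfrak W\le1/21$, this follows from Lemma 4.2 and $\mathfrak W^2\ge1/(2K)$. Otherwise $L=1$, and we take $\pi$ uniform on two labels. Under uniform $\mathbf z$, any decoder misses one of them with probability at least $1/2$. Lemma B.2 with $\nu$ uniform gives $\varepsilon_T\ge\frac18(1-\delta^2)^T$, which proves the claim.

For $T=\lfloor L\log n/(12\delta^2)\rfloor$ we obtain $n\varepsilon_T=\Omega(\delta\sqrt n/K)$. The threshold in Lemma 4.1(2) is $O(K^3\delta^{-4}\log^2n)$. If $A_0$ is large enough and $n\ge(K/\delta)^{A_0}$, the former exceeds the latter. Hence $T^*>T$. ∎

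### B.4 Proof of Theorem 3.4

**The construction.** Take two *special* examples with different labels. Divide the others into $M$ groups, one for each $\mathbf y\in\mathcal S$, of sizes $n_{\mathbf y}\ge n/(2M)\ge2/\delta$. The learner answers as follows.

- In each group, it returns the pseudo-label on the $\lceil2\delta n_{\mathbf y}\rceil$ examples of largest pseudo-weight.
- It splits the rest of the group into two parts whose sizes differ by at most one, and answers $+1$ on one part and $-1$ on the other. It picks the orientation whose contribution to the edge is nonnegative.
- It gives both special examples the same sign, again with nonnegative total contribution.

The special examples always have equal scores, so one of them is always misclassified. For the same reason $0\le\gamma<1$, so each $\alpha_t$ is finite and nonnegative.

The edge is at least $2\delta$ times the pseudo-weight of the groups. Since $w'_\Sigma\ge\mathfrak W$, the answer is legal whenever the special rows carry at most $\mathfrak W/2$ of the weight matrix. It remains to check this condition.

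**The weight of the special rows.** Let $R_t=\frac1{nK}\sum_{ij}e^{-Y_{ij}f_j(x_i)}$ be the loss after $t$ rounds, so $R_t=\prod_{r\le t}1/\cosh\alpha_r$. The loss of the special rows starts at $2/n$ and grows by a factor of at most $\cosh\alpha_r$ in round $r$. Their share of the weight is therefore at most $2/(nR_t^2)$.

Each answer has mean at most $2\delta+2/n_{\mathbf y}\le3\delta$ in absolute value on each group. Put $\kappa=3\delta\mathfrak W\le1/2$. Averaging with the minimizer of (2.2) shows that, for some $(\mathbf y,j)$, the mean of $y_jf_j$ on group $\mathbf y$ is at most $\kappa\sum_{r\le t}\alpha_r$. Jensen's inequality gives
$$-\log R_t\le\log(2MK)+\kappa\sum_{r\le t}\alpha_r.$$

For $x\in[0,1]$ and all $\alpha$,
$$x\alpha-\log\cosh\alpha\le\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)\le x^2.$$
With $x=2\kappa$, this gives $\kappa\sum_{r\le t}\alpha_r\le-\frac12\log R_t+2\kappa^2t$. Hence $R_t^{-2}\le(2MK)^4e^{8\kappa^2t}$. The special share is at most $\frac{32(MK)^4}ne^{72\delta^2\mathfrak W^2t}$, which is at most $\mathfrak W/2$ in the stated range. ∎

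## Appendix C: Proof of the Upper Bounds

### C.1 Proof of the Upper Bound in Theorem 3.1

Let $\mathcal V$ be a list of $m$ vote vectors in which every two classes receive opposite signs in a fraction $p$ of the vectors, with $p$ as in (B.1). The list of all vectors with $\lfloor K/2\rfloor$ plus signs has this property. So do the $K-1$ nonconstant columns of a normalized Hadamard matrix of order $K$, when one exists.

Let $T$ be a multiple of $m$, and set
$$\theta=(1-p)\Lambda/a\in[0,1],\qquad\eta=\sqrt{\log K/(2mT)}.$$

**Algorithm 1.** Start with $\mathbf f=0$ and $Q_i=1$ for all $i$. Repeat the following epoch $T/m$ times.

1. Set $w_{ij}=e^{-\eta Y_{ij}f_j(x_i)}/\sum_le^{-\eta Y_{il}f_l(x_i)}$.
2. For each $\mathbf v\in\mathcal V$:
   - Compute $Z_i=\sum_jw_{ij}Y_{ij}v_j$.
   - Obtain $\varphi$ from the pseudo-labels $\operatorname{sign}Z_i$ and the weights $Q_i|Z_i|$.
   - Multiply $Q_i$ by $1+\frac\delta{1-\delta^2}\big(\delta|Z_i|-Z_i\varphi(x_i)\big)$.
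   - Add $\mathbf v\varphi-\theta\mathbf 1$ to $\mathbf f$.

**Row masses.** Let $\sigma=\varphi(x_i)\operatorname{sign}Z_i$. Since $|Z_i|\le1$, the weighted AM–GM inequality shows that the multiplier of $Q_i$ equals
$$1-|Z_i|+\frac{|Z_i|}{1+\delta\sigma}\ \ge\ (1+\delta\sigma)^{-|Z_i|}=e^{\Lambda|Z_i|-aZ_i\varphi(x_i)}.$$
In particular $Q_i>0$. By Assumption 2.1, $\sum_iQ_i$ never increases, so $Q_i\le n$. Writing $Z_{it}$ for the value in round $t$, every example satisfies
$$a\sum_tZ_{it}\varphi_t(x_i)\ge\Lambda\sum_t|Z_{it}|-\log n.\tag{C.1}$$

**Induced mass.** Fix an example $i$ of class $c$. For $j\ne c$, the mean of $v_cv_j$ over $\mathcal V$ is $1-2p$. So in each epoch,
$$\frac1m\sum_{\mathbf v\in\mathcal V}|Z_i|\ge\frac1m\sum_{\mathbf v\in\mathcal V}v_cZ_i=w_{ic}+(2p-1)(1-w_{ic})=p+(1-p)(2w_{ic}-1).\tag{C.2}$$

In one round, the $w_{ij}$-weighted mean increase of the margins $Y_{ij}f_j(x_i)$ is $Z_i\varphi(x_i)-\theta(2w_{ic}-1)$. Let $\Gamma$ be the sum of these increases over all rounds. When we combine (C.1) and (C.2), the terms in $2w_{ic}-1$ cancel by the choice of $\theta$. This leaves
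$$\Gamma\ge(p\Lambda T-\log n)/a.$$

**Individual margins.** In one epoch each margin changes by an amount in $[-2m,2m]$. Applying Hoeffding's lemma once per epoch gives, at the end of the run,
$$\log\sum_je^{-\eta Y_{ij}f_j(x_i)}\le\log K-\eta\Gamma+2\eta^2mT=2\log K-\eta\Gamma.$$
If the right side is negative, all margins of example $i$ are positive. Thus Algorithm 1 succeeds whenever
$$p\Lambda T>\log n+a\sqrt{8mT\log K}.$$
This holds for some $T=\log n/(p\Lambda)+O_{K,\delta}(\sqrt{\log n})$. ∎

For Remark 3.5, take $\theta=0$ and append $(1-p)m$ copies of the all-one vector to $\mathcal V$, updating $m$ accordingly. Each copy has $|Z_i|=|2w_{ic}-1|$. By (C.2), the mean of $|Z_i|$ over the longer list is at least $p/(2-p)=C_K$. The rest of the proof applies with $C_K$ in place of $p$.

### C.2 Proof of the Upper Bound in Theorem 3.2

For a law $\lambda$ on $\{\pm1\}^K$, let
$$\mathcal Z(\lambda)=\big\{\mathbb E_\lambda[\psi(\mathbf v)\mathbf v]:\ \psi:\{\pm1\}^K\to[-1,1]\big\}\subseteq B_\infty.$$
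This compact convex set has support function $\mathbf q\mapsto\mathbb E_\lambda|\langle\mathbf q,\mathbf v\rangle|$. For $\mathbf V\in\{\pm1\}^{K\times m}$, let
$$\mathcal Z(\mathbf V)=\{\mathbf V\mathbf s/m:\|\mathbf s\|_\infty\le1\},\qquad\mathcal E(\mathbf V)=\{\mathbf V\mathbf s/m:\|\mathbf s\|_2\le\sqrt m\}.$$

**Lemma C.1 (Few Votes Suffice).** For every $\lambda$ and $\tau\in(0,1]$, there is $\mathbf V$ with $m=\lceil32\tau^{-2}\log(2+2^{14}K\tau^2)\rceil$ columns such that
$$\mathcal Z(\lambda)\subseteq\mathcal Z(\mathbf V)+\tau B_\infty+\tfrac1{16}B_2.$$

*Proof.* Let $\|\cdot\|$ be the norm with unit ball $\tau B_\infty+\frac1{16}B_2$, and let $\|\cdot\|_*$ be its dual. Comparing support functions, it suffices to find columns $\mathbf v_1,\dots,\mathbf v_m$ with
$$\Xi:=\sup_{\|\mathbf q\|_*\le1}\Big(\mathbb E_\lambda|\langle\mathbf q,\mathbf v\rangle|-\frac1m\sum_l|\langle\mathbf q,\mathbf v_l\rangle|\Big)\le1.$$

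Draw the columns independently from $\lambda$. Symmetrization bounds $\mathbb E\Xi$ by twice the Rademacher average. Composition with the 1-Lipschitz map $|\cdot|$ does not increase that average (Shalev-Shwartz & Ben-David, 2014, Lemmas 26.2 and 26.9). So $\mathbb E\Xi\le2\mathbb E\|\mathbf X\|$, where $\mathbf X=\frac1m\sum_l\sigma_l\mathbf v_l$ and the $\sigma_l$ are independent uniform signs.

Integrating the tail bound $\mathbb P(|X_j|>x)\le2e^{-mx^2/2}$ gives
$$\sum_j\mathbb E(|X_j|-\tau/4)_+^2\le\frac{4K}me^{-m\tau^2/32}\le2^{-12},$$
where we used $m\ge\tau^{-2}$. Split $\mathbf X$ into its part clipped at $\tau/4$ and the remainder. This gives $\mathbb E\|\mathbf X\|\le\frac14+16\cdot2^{-6}=\frac12$, so $\mathbb E\Xi\le1$. ∎

**Lemma C.2 (Votes That Cancel Every Error).** For every $\mathbf V$ there is a law $\lambda$ with $\mathcal E(\mathbf V)+B_2\subseteq4\mathcal Z(\lambda)$.

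*Proof.* We use the dual form of Grothendieck's inequality, whose constant is below $2$ (Krivine, 1979). It states that for finitely many vectors $\mathbf p_i,\mathbf q_j$ in a Euclidean unit ball, there are random signs $u_i,v_j$ with $\mathbb E[u_iv_j]=\frac12\langle\mathbf p_i,\mathbf q_j\rangle$ for all $i,j$.

Let $\mathbf q_j=(\mathbf V_j/\sqrt m,\mathbf e_j)$, where $\mathbf V_j$ is the $j$-th row of $\mathbf V$. Its Euclidean norm is $\sqrt2$. Every $\mathbf x\in\mathcal E(\mathbf V)+B_2$ has $x_j=\langle\mathbf p_{\mathbf x},\mathbf q_j\rangle$ for some $\mathbf p_{\mathbf x}$ of norm at most $\sqrt2$.

For any finite set of such $\mathbf x$, we therefore get random signs with $\mathbb E[u_{\mathbf x}\mathbf v]=\mathbf x/4$. If $\lambda$ is the law of $\mathbf v$, the finite set lies in $4\mathcal Z(\lambda)$. For each $\mathbf x$, the laws with $\mathbf x\in4\mathcal Z(\lambda)$ form a closed subset of a simplex. By compactness, one law works for all $\mathbf x$. ∎

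**The decoder.** Let $L=\lceil\log_4(4/\mathfrak W)\rceil$, and let $\tau_k=2^k\mathfrak W/8\le1$ for $0\le k<L$. Let $\lambda_0$ be the law of $\mathbf v$ in Proposition 2.2(1). Given $\lambda_k$, Lemma C.1 with $\tau_k$ provides $\mathbf V_k$ with $m_k$ columns. Lemma C.2 applied to $\mathbf V_k$ then provides $\lambda_{k+1}$.

The decoder has $\mathbf b=0$ and $L$ phases. In phase $k$, each column of $\mathbf V_k$ is the vote vector of
$$N_k=\Big\lceil\frac{1024\,(m_k+\log(2nL))}{\delta^2m_k}\Big\rceil$$
rounds, each with coefficient $4^{-k}/(\delta m_kN_k)$.

**The source.** Fix $\mathbf y\in\mathcal S$ and let $\mathbf r_0=\mathbb E[u_{\mathbf y}\mathbf v]\in\mathcal Z(\lambda_0)$. At the start of phase $k$, the source holds a vector $\mathbf r_k\in\mathcal Z(\lambda_k)$ determined by the past. By Lemma C.1 it can write
$$\mathbf r_k=\mathbf V_k\mathbf s/m_k+\mathbf d_k+\mathbf d_k',\qquad\|\mathbf s\|_\infty\le1,\quad\|\mathbf d_k\|_\infty\le\tau_k,\quad\|\mathbf d_k'\|_2\le\tfrac1{16}.$$
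In the rounds of column $l$, it emits independent signs of mean $\delta s_l$. Let $\hat s_l$ be their sum divided by $\delta N_k$. The phase adds $4^{-k}\mathbf V_k\hat{\mathbf s}/m_k$ to $\mathbf F$.

The phase *fails* if $\|\mathbf s-\hat{\mathbf s}\|_2>\sqrt{m_k}/16$. After a failure the source emits uniform signs. Otherwise it continues with
$$\mathbf r_{k+1}=4\big(\mathbf V_k(\mathbf s-\hat{\mathbf s})/m_k+\mathbf d_k'\big)\in\tfrac14\big(\mathcal E(\mathbf V_k)+B_2\big)\subseteq\mathcal Z(\lambda_{k+1}).$$
This defines a $\delta$-source.

**Correctness.** If no phase fails, telescoping gives $\mathbf r_0-\mathbf F=\sum_{k<L}4^{-k}\mathbf d_k+4^{-L}\mathbf r_L$. The right side has $\ell_\infty$ norm at most $\mathfrak W/4+\mathfrak W/4$. Since $y_jr_{0j}\ge\mathfrak W$ for all $j$, we get $\operatorname{sign}\mathbf F=\mathbf y$.

Given the history before phase $k$, the variables $\hat s_l-s_l$ are independent, centered and subgaussian with variance proxy $1/(\delta^2N_k)$. Hence $\mathbb E\exp(\delta^2N_k(\hat s_l-s_l)^2/4)\le\sqrt2$. By Markov's inequality, the phase fails with probability at most
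$$2^{m_k/2}e^{-\delta^2N_km_k/1024}\le\frac1{2nL}.$$
So $e_D(\mathbf y)\le1/(2n)$ for every $\mathbf y$. The proof of Lemma 4.1(1) turns this decoder into a successful booster with the same parameters.

**The number of rounds.** We have $T=\sum_km_kN_k=O\big(\delta^{-2}(\sum_km_k+L\log(2nL))\big)$. Also
$$m_k=O\big(4^{-k}\mathfrak W^{-2}(k+\log(2+K\mathfrak W^2))\big),$$
so $\sum_km_k=O(\mathfrak W^{-2}\log(2+K\mathfrak W^2))$. Finally, $L=O(\log(2/\mathfrak W))$ and $L\log(2L)=O(\mathfrak W^{-2})$. This gives the stated bound. ∎

## Appendix D: Other Missing Proofs

**Proof of Proposition 2.2.** The inner maximum in (2.2) equals $\max_{\mathbf u,\mathbf v}\sum_{\mathbf y,j}W_{\mathbf yj}y_ju_{\mathbf y}v_j$, so item 1 follows from the minimax theorem. Item 2 follows from
$$\mathbb E\,w'_\Sigma\ge\sum_{ij}W_{ij}Y_{ij}\mathbb E[u_{\mathbf y_i}v_j]\ge\mathfrak W.$$

For item 3, take $\mathbf v$ uniform. Khintchine's inequality gives
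$$\mathbb E\Big|\sum_jW_{\mathbf yj}y_jv_j\Big|\ge\frac{\|\mathbf W_{\mathbf y}\|_2}{\sqrt2}\ge\frac{\|\mathbf W_{\mathbf y}\|_1}{\sqrt{2K}},$$
and summing over $\mathbf y$ gives the bound of Zou et al. (2024). On $\{\pm1\}^K$, uniform weights give the value $\mathbb E|\sum_jy_j|/K\le1/\sqrt K$.

For $\mathcal O_K$, item 2 shows that, among samples of size $K$, one example per class has the smallest minimax mass. By Zou & Xu (2026), this smallest mass is $\mathfrak W_{K,K}=C_K$. ∎

**Proof of Lemma 4.1.** Fix a decoder $D$. For a history $h$ of length $T$, let $V(\mathbf y,h)=\mathbf 1[D(h)\ne\mathbf y]$. For a shorter history, define
$$\Delta(\mathbf y,h)=\frac{V(\mathbf y,h{-})-V(\mathbf y,h{+})}2,\qquad V(\mathbf y,h)=\frac{V(\mathbf y,h{-})+V(\mathbf y,h{+})}2-\delta|\Delta(\mathbf y,h)|.$$
Backward induction gives $V\in[0,1]$ and $V(\mathbf y,\emptyset)=e_D(\mathbf y)$. For $z=\pm1$ we have
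$$V(\mathbf y,hz)=V(\mathbf y,h)+\delta|\Delta(\mathbf y,h)|-z\Delta(\mathbf y,h).\tag{D.1}$$
Below, $h_i$ denotes the sequence of answers received so far at $x_i$.

*Item 1.* Take $\pi$ to be the empirical label distribution. Then some $D$ has $\sum_ie_D(\mathbf y_i)\le n\varepsilon_T<1$. In each round, call the learner with pseudo-labels $\operatorname{sign}\Delta(\mathbf y_i,h_i)$ and weights $|\Delta(\mathbf y_i,h_i)|$. By (D.1) and Assumption 2.1, $\sum_iV(\mathbf y_i,h_i)$ never increases. At the end it counts the examples that $D$ gets wrong, so there are none.

*Item 2.* Suppose some $T$-round booster always succeeds, and let it act arbitrarily after an illegal answer. Draw the labels independently from a $\pi$ attaining $\varepsilon_T$. Answer each call by flipping every pseudo-label independently with probability $(1-\delta)/2$.

By Lemma B.1, each answer is legal with conditional probability at least $(1-\delta^2)/16$. So the booster succeeds with probability at least $((1-\delta^2)/16)^T$.

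On the other hand, fix $D$. Given the past, the answers at different examples are independent and have means in $[-\delta,\delta]$. By (D.1), $\prod_i(1-V(\mathbf y_i,h_i))$ is a supermartingale. Hence $D$ is correct on all examples with probability at most
$$\Big(1-\sum_{\mathbf y}\pi_{\mathbf y}e_D(\mathbf y)\Big)^n\le e^{-n\varepsilon_T}.$$

By Sauer's lemma there are at most $(2^T+1)^{T+1}\le e^{(T+1)^2}$ threshold functions on $\{\pm1\}^T$. So there are at most $e^{K(T+1)^2}$ distinct decoders. A union bound gives
$$\Big(\frac{1-\delta^2}{16}\Big)^T\le e^{K(T+1)^2-n\varepsilon_T},$$
which contradicts the hypothesis. A booster with fewer rounds can be padded with zero coefficients, so $T^*>T$. ∎

**Proof of Theorem 3.3.** Here $\mathfrak W=\Theta(K^{-1/2})$ by Proposition 2.2. Theorem 3.2 therefore gives the upper bound, and also the lower bound $\Omega(\log K\log n/\delta^2)$. It remains to prove $T^*=\Omega(K/\delta^2)$.

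Let $T=\lfloor K\log2/(2\delta^2)\rfloor$, and let $U$ be the uniform law on $\{\pm1\}^T$. Lemma B.2 with $\mu=U$ gives, for every decoder,
$$(1-e_D(\mathbf y))^2\le U(D=\mathbf y)(1+\delta^2)^T.$$
The mean of the right side over uniform $\mathbf y$ is $2^{-K}(1+\delta^2)^T\le2^{-K/2}\le1/2$. Hence $\varepsilon_T\ge1-1/\sqrt2>1/4$. For $n\ge(K/\delta)^{A_0}$ with $A_0$ large enough, Lemma 4.1(2) gives $T^*>T$. ∎
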